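# Best-in-Class Contextual Optimization Under Model Misspecification: Exact Consistency and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a cost model is misspecified, the natural goal of contextual optimization is to find the predictor in the model that makes the best decisions. The CILO surrogate is consistent for this goal if predictions never vanish and optimal decisions are unique. We introduce a signed extension that needs neither condition, and turn its consistency into a global algorithm. For a linear model with $m$ parameters, excess cost $2\varepsilon$ is reached by solving $(C/\mu)^{(m-1)/2}$ convex programs, where $\mu>0$ is the depth of the surrogate's minimum at tolerance $\varepsilon$. We determine the optimal number of samples up to a constant, and the optimal number of solver calls up to logarithmic factors for each fixed $m$.

## 1 Introduction

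In contextual optimization, a decision maker sees a context $x$, chooses $w\in W\subset\mathbb R^d$, and pays $c^\top w$ for a cost vector that is revealed afterwards. A dispatcher who plans routes from a weather forecast faces such a problem. The usual approach fits a predictor $\hat c$ from a hypothesis set $\mathcal H$ and acts on the predicted costs. If $\mathcal H$ does not contain the true cost function, both least squares and the SPO+ loss of Elmachtoub and Grigas (2022) can miss the best element of $\mathcal H$.

Bennouna, Zhang, Amin and Ozdaglar (2025), henceforth BZAO, address this with the Consistent Integrated Learning and Optimization (CILO) loss. Their main result (Theorem 2) identifies the minimizers of CILO at level $\beta$ with the predictors whose decision cost is at most $\beta$. Three gaps remain.

- The result excludes ties and zero predictions.
- Its quantitative form (their Theorems 3 and 9) gives the rate $n^{-\alpha/(2+2\alpha)}$. This requires a polytope and a margin condition of exponent $\alpha$ at every predictor.
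- The absence of bad stationary points (their Theorem 4) does not bound the work needed to find a useful minimizer.

We close these gaps. Appendix A.2 reviews related work and credits the techniques we borrow.

### 1.1 Problem setup

Let $W$ be nonempty, compact and convex, and let $(x,c)\sim P$. Costs and predictors are integrable, and $c$ need not be a function of $x$. With $W^\star(v)=\arg\min_{w\in W}v^\top w$, define

$$\ell_P(\hat c)=\mathbb E\max_{w\in W^\star(\hat c(x))}c^\top w,\qquad \beta^\star=\inf_{\hat c\in\mathcal H}\ell_P(\hat c).$$

This is the target loss of BZAO. Replacing the maximum by a minimum gives the optimistic loss $\ell_P^-$. We write $P_n$ for the empirical law of $n$ independent samples, and $\mathbb B,\mathbb S$ for the unit ball and sphere of $\mathbb R^m$. The letter $C$ denotes absolute constants. Our quantitative results use the following normalization.

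**Assumption 1.** We have $\|w\|\le1$ on $W$ and $\|c\|\le1$. Moreover, $\mathcal H=\{\hat c_\theta:\theta\in\mathbb B\}$, and $\theta\mapsto\hat c_\theta(x)$ is $L(x)$-Lipschitz with $\mathbb EL(x)\le1$.

We call $\mathcal H$ *linear* if $\hat c_\theta(x)=\Phi(x)\theta$ with $\|\Phi(x)\|_{\rm op}\le1$ and $m\ge2$. Restricting $\theta$ to $\mathbb B$ then loses nothing, by scale invariance. A *solver call* takes a vector $v$ and returns some element of $W^\star(v)$. Throughout,
$$\nu=(m-1)/2 .$$

### 1.2 Our contribution

We define a surrogate whose positive part is CILO and whose sign determines whether $\ell_P<\beta$, for every predictor (**Theorem 1**). Its empirical version certifies decision cost at the rate $\sqrt{m\log n/n}$ under a margin condition at a single optimal predictor (**Theorem 2**). Our main result is a global algorithm that works under arbitrary misspecification and does not search over $\beta$ (**Theorem 3**), together with matching lower bounds (**Theorem 4**). Under BZAO's own assumptions with $\alpha\le1$, we determine the optimal exponent of $1/\varepsilon$ in the number of solver calls to within an additive 2 (**Theorem 5**).

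Section 2 presents the surrogate, Section 3 the upper bounds, and Section 4 the lower bounds. All proofs are in the appendix.

## 2 Our approach

Let $\Pi$ be the set of measurable maps $\pi:(x,c)\mapsto\pi(x,c)\in W$. These maps are auxiliary variables. The deployed decision depends on $x$ alone.

**Definition 1.** (Signed CILO loss) For $\beta\in\mathbb R$, with $\min\emptyset=+\infty$, let
$$S_P^\beta(\hat c)=\min_{\pi\in\Pi:\ \mathbb E c^\top\pi\le\beta}\mathbb E\,\hat c(x)^\top\pi\;-\min_{\pi\in\Pi:\ \mathbb E c^\top\pi\ge\beta}\mathbb E\,\hat c(x)^\top\pi .$$

CILO compares the good policies with all policies, whereas $S^\beta_P$ compares them with the bad ones. Appendix A.1 shows the difference on an example.

**Theorem 1.** *For every predictor $\hat c$ and every $\beta\in\mathbb R$,*
$$S_P^\beta(\hat c)<0\iff\ell_P(\hat c)<\beta,\qquad S_P^\beta(\hat c)>0\iff\ell_P^-(\hat c)>\beta .$$
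*In particular, if $\beta>\beta^\star$, every minimizer of $S_P^\beta$ over $\mathcal H$ has $\ell_P<\beta$. A predictor $\hat c\in\mathcal H$ minimizes $\ell_P$ if and only if $S_P^\beta(\hat c)<0$ for all $\beta>\beta^\star$.*

The proof is in Appendix A.3, which also recovers BZAO's Theorem 2. The zero predictor always minimizes CILO, but it needs no special treatment here, because good predictors have strictly negative signed loss. The size of that loss will govern the complexity of the problem.

**Definition 2.** (Depth) Under Assumption 1, for $\varepsilon>0$, let
$$\mu_P(\varepsilon)=-\min_{\theta\in\mathbb B}S_P^{\beta^\star+\varepsilon}(\theta).$$

The minimum is attained, since the function is either 2-Lipschitz or identically $-\infty$. By Theorem 1, $\mu_P(\varepsilon)>0$ on every instance.

To bound the depth we use the ramp loss of width $h>0$:
$$R_P^h(\hat c)=\mathbb E\,r,\qquad r=\frac1h\Big[\max_{w\in W}(hc-\hat c(x))^\top w-\max_{w\in W}(-\hat c(x))^\top w\Big].\tag{1}$$
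For a polytope $W$, let $\Delta_\theta(x)$ be the gap in predicted cost between the best nonoptimal vertex and the optimum, or $0$ if all vertices are optimal. Up to normalization, BZAO's Assumption 8 requires, at every unit $\theta$,
$$\mathbb P(0<\Delta_\theta(x)\le t)\le(\gamma t)^\alpha\quad\text{for all }t>0.\tag{2}$$

**Proposition 1.** *Under Assumption 1, suppose that one minimizer $\theta^\star$ of $\ell_P$ satisfies $R_P^h(\theta^\star)-\ell_P(\theta^\star)\le2(2\gamma h)^\alpha$ for all $h>0$. Then*
$$\mu_P(\varepsilon)\ge\gamma^{-1}(\varepsilon/4)^{1+1/\alpha}.$$
*The hypothesis holds if $W$ is a polytope and (2) holds at $\theta^\star$.*

The proof is in Appendix A.4.

## 3 Technical approach and theoretical guarantees

### 3.1 Generalization performance

A negative value of the empirical surrogate certifies the out-of-sample decision cost. The size of that value enters only through a logarithm.

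**Theorem 2.** *Let Assumption 1 hold, and let $\eta,\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $\theta\in\mathbb B$ and $\beta\in\mathbb R$,*
$$S_{P_n}^\beta(\theta)\le-\eta\ \Longrightarrow\ \ell_P(\theta)\le\beta+C\sqrt{\frac{m\log(2/\eta)+\log(2/\delta)}n}.$$
*If $\mu_P(\varepsilon)\ge2\eta$ and $n\ge8\varepsilon^{-2}\log(1/\delta)$, then with probability at least $1-\delta$ the premise holds for some $\theta$ at $\beta=\beta^\star+2\varepsilon$.*

The proof is in Appendix A.5. In the setting of Proposition 1, take $\varepsilon=\sqrt{8\log(2/\delta)/n}$ and the corresponding $\eta$. Choose a certified pair $(\theta,\beta)$ whose level is within $\varepsilon$ of the smallest possible. For fixed $\alpha$ and $\gamma$, with probability at least $1-2\delta$,
$$\ell_P(\theta)-\beta^\star=O\Big(\sqrt{(m\log n+\log(1/\delta))/n}\Big).$$
This improves on $n^{-\alpha/(2+2\alpha)}$ for every $\alpha$. Unlike BZAO's bound, it does not deteriorate as the model approaches correct specification.

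### 3.2 Tractability

Let $\mathcal H$ be linear. We are given $0<\mu\le\varepsilon\le1$ with $\mu_P(\varepsilon)\ge\mu$, and we set $h=\mu/\varepsilon$. Then $hR^h_{P_n}=A_n-G_n$, where
$$A_n(\theta)=\frac1n\sum_{i=1}^n\max_{w\in W}(hc_i-\hat c_\theta(x_i))^\top w,\qquad G_n(\theta)=\frac1n\sum_{i=1}^n\max_{w\in W}(-\hat c_\theta(x_i))^\top w .$$
Up to scaling and an affine term, $A_n$ is the SPO+ loss. The algorithm adds to it a linear term, or *tilt*, from the data-independent set
$$\Lambda_\eta=\big\{\lambda\in\sqrt{\eta/m}\,\mathbb Z^m:\ \big|\|\lambda\|-2\big|\le\sqrt\eta/2\big\}.$$

1. Set $\eta=\mu/4$. For each $\lambda\in\Lambda_\eta$, find an $\eta$-minimizer $\theta_\lambda$ of the convex function $A_n(\theta)-\lambda^\top\theta$ over $\mathbb B$.
2. Return the candidate $\hat\theta$ with the smallest value of $R^h_{P_n}$.

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal H$ be linear, and let $0<\mu\le\varepsilon\le1$ satisfy $\mu_P(\varepsilon)\ge\mu$.*

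*(a) With $n=\lceil C\varepsilon^{-2}(m\log(2\varepsilon/\mu)+\log(2/\delta))\rceil$ samples, the algorithm achieves*
$$\ell_P(\hat\theta)\le\beta^\star+2\varepsilon\tag{3}$$
*with probability at least $1-\delta$. It solves at most $(C/\mu)^\nu$ convex programs. Each takes $O(nm^2\log(2/\mu))$ solver calls and $\mathrm{poly}(m,d)$ times as many arithmetic operations.*

*(b) A multilevel variant achieves (3) with the same probability using at most*
$$C^m\big(\mu^{-\nu}+\varepsilon^{-2}(\varepsilon/\mu)^\nu\big)\log^5\frac{2}{\mu\delta}$$
*solver calls.*

*(c) Suppose instead that $\mathcal H$ is nonlinear, with a Jacobian in $\theta$ that is bounded by $1$ and $B_L$-Lipschitz in operator norm. Then the sample size of (a) and $(C(1+B_L)/\mu)^{m/2}$ convex programs suffice.*

The proof is in Appendices A.6 and A.7. A search based only on Lipschitz continuity would use of order $\mu^{-(m-1)}$ candidates, and the tilts reduce this number to its square root. The variant in (b) saves solver calls only, since it still searches a fine grid using stored values.

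## 4 Computational limits

The bounds of Theorem 3 for linear models cannot be substantially improved. Below, a randomized algorithm *succeeds* if it achieves (3) with probability at least $2/3$ on every instance under consideration, with any exact solver. Resources are counted in the worst case.

**Theorem 4.** *Consider linear instances that satisfy Assumption 1 and $\mu_P(\varepsilon)\ge\mu$. In (a) and (b), let $\varepsilon\le1/64$ and $\mu\le\varepsilon/1600$.*

*(a) Success requires $C^{-1}m\,\varepsilon^{-2}\log(\varepsilon/\mu)$ samples, even if $W$ is known.*

*(b) If $W$ is accessed through a solver, success requires*
$$C^{-m}\big(\mu^{-\nu}+\varepsilon^{-2}(\varepsilon/\mu)^\nu\big)$$
*calls, even if $P$ is known and $d=O(m^2\varepsilon^{-2}\log(1/\mu))$.*

*(c) Fix $m\ge2$, $\zeta\in(0,1)$ and $\varepsilon=1/8$. Suppose $W$ is given by rational inequalities and $P$ is a known point mass. An algorithm that succeeds in time $\mu^{-(1-\zeta)\nu}\,\mathrm{poly}(\text{input size})$ would solve CNF-SAT with $N$ variables in randomized time $2^{(1-\zeta)N}\mathrm{poly}(\text{formula size})$.*

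The proof is in Appendices A.8 and A.9. For fixed $m$, the optimal number of solver calls is therefore
$$\widetilde\Theta\big(\mu^{-(m-1)/2}\max\{1,\varepsilon^{(m-5)/2}\}\big),$$
with a change of regime at $m=5$. By (c), the exponent $\nu$ is also optimal for explicit linear programs, under the randomized Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001).

We next give bounds in the parameters of BZAO.

**Theorem 5.** *Let Assumption 1 hold, let $\mathcal H$ be linear, and let $W$ be a polytope accessed through a solver that returns vertices. Suppose that every unit $\theta$ gives an almost surely unique decision and satisfies (2), with $\alpha\in(0,1]$ and $\gamma\ge1$. Let $\varepsilon\le1/32$ and $t=(\varepsilon/16)^{1/\alpha}/\gamma$.*

*(a) Excess cost $\varepsilon$ is achievable with probability $1-\delta$ using $\varepsilon^{-2}(C/t)^\nu\log^2(2/(t\delta))$ solver calls.*

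*(b) For $\gamma\ge C2^{1/\alpha}m$, success requires $10^{m-1}(32\varepsilon)^{-\nu/\alpha}$ calls. This holds even if $P$ is known, $c$ is a function of $x$, and $d=O(\alpha^{-1}m^2\log(1/\varepsilon))$.*

The proof is in Appendix A.10. The optimal exponent of $1/\varepsilon$ thus lies in $[\nu/\alpha,\nu/\alpha+2]$, whereas evaluating the empirical loss on a $t$-net gives $2\nu/\alpha+2$. We do not close the remaining additive gap.

For $\alpha=1$ and $\varepsilon=1/32$, part (b) forces $10^{m-1}$ calls with $d=O(m^2)$ and $\gamma=O(m)$. BZAO describe their procedure as polynomial-time. Our bound leaves their statement about stationary points intact, but it shows that their assumptions allow no solver-based global method that is polynomial in $m$, $d$, $\gamma$ and $1/\varepsilon$.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

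I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

O. Bennouna, J. Zhang, S. Amin, and A. Ozdaglar. Contextual optimization under model misspecification: A tractable and generalizable approach, 2025. See also arXiv:2409.10479.

E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.

V. Bucarey, S. Calderón, G. Muñoz, and F. Semet. Decision-focused predictions via pessimistic bilevel optimization: Complexity and algorithms. arXiv:2312.17640, 2023.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

O. El Balghiti, A. Elmachtoub, P. Grigas, and A. Tewari. Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488, 2019.

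A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

V. Gupta and M. Huang. Decision-focused learning with directional gradients. *NeurIPS*, 2024.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.

J. Jeong, P. Jaggi, A. Butler, and S. Sanner. An exact symbolic reduction of linear smart predict+optimize to mixed integer linear programming. *ICML*, 2022.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011.

D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. *NIPS*, 2011.

M. Mulamba, J. Mandi, M. Diligenti, M. Lombardi, V. Bucarey, and T. Guns. Contrastive losses and solution caching for predict-and-optimize. *IJCAI*, 2021.

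F. Pirani. DC decompositions and cutting-plane approximation: Geometry and complexity. arXiv:2609.28319, 2026.

F. Pirani and F. Ulus. Algorithms for DC programming via polyhedral approximations of convex functions. arXiv:2309.05487, 2023.

N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Appendix

### A.1 Example where CILO accepts a suboptimal predictor

Take a single context, $W=[0,1]^2$ and $c=(1,1)$. The nonzero predictors $\hat c_1=(1,1)$ and $\hat c_2=(1,0)$ have target losses $0$ and $1$. Both have CILO loss zero at every $\beta\ge0$, because $w=0$ is optimal for both. In contrast, $S^\beta_P(\hat c_1)=-\beta$ and $S^\beta_P(\hat c_2)=0$ for $0<\beta\le1$.

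### A.2 Previous approaches

**Directly optimizing the target loss.** Over polytopes, El Balghiti et al. (2019) prove generalization at essentially the rate $n^{-1/2}$, with a dependence on the number of vertices. Empirical minimization is NP-hard (Elmachtoub and Grigas, 2022). Jeong et al. (2022) and Bucarey et al. (2023) give exact mixed-integer and nonconvex quadratic formulations. We know of no earlier matching bounds on the number of solver calls.

**Optimizing a surrogate loss.** The loss (1) is not new. It is the structured ramp loss, which McAllester and Keshet (2011) proved best-in-class consistent for finite decision sets. It is also the backward perturbation gradient loss of Gupta and Huang (2024). Neither work gives a global minimization algorithm.

For general $W$ and linear models, Gupta and Huang obtain the rate $n^{-1/4}$ under a density assumption that yields $R_P^h-\ell_P=O(h)$. Under Assumption 1, Proposition 1 and Theorem 2 turn the same bias bound into the rate $\sqrt{m\log n/n}$. Their analysis also covers nonparametric classes, which ours does not.

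**Techniques we borrow.** Lemma 3 is a functional form of the square-root phenomenon of Dudley (1974) and Bronshtein and Ivanov (1975). Pirani and Ulus (2023) use polyhedral models for global difference-of-convex optimization, and Pirani (2026) bounds the number of cuts by a packing number at a square-root scale. We also use multilevel sampling (Giles, 2008) and solution caching (Mulamba et al., 2021).

The solver lower bound combines hidden vertices, in the spirit of Bárány and Füredi (1987), with the change of measure of Auer et al. (2002). The polytope in Appendix A.9 is built from reflections, as in Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Sugishita and Carvalho (2025) encode Boolean assignments in the digits of one parameter to prove NP-hardness for bilevel programs. Our reduction controls the depth precisely enough to identify the exponent.

### A.3 Proof of Theorem 1

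*Proof.* The set $\Pi$ is convex and weak-$*$ compact in $L^\infty(P;\mathbb R^d)$. Since $c$ and $\hat c$ are integrable,
$$\mathcal K=\Big\{\Big(\mathbb Ec^\top\pi,\ \mathbb E\big[\hat c^\top\pi-\min_{w\in W}\hat c^\top w\big]\Big):\pi\in\Pi\Big\}$$
is a compact convex subset of $\mathbb R\times[0,\infty)$. Hence $q(b)=\min\{v:(b,v)\in\mathcal K\}$ is a convex function with values in $[0,\infty]$.

The second coordinate vanishes exactly when $\pi\in W^\star(\hat c(x))$ almost surely. By measurable selection, the extreme costs $\ell_P^-$ and $\ell_P$ of such policies are attained. The zero set of $q$ is therefore $[\ell_P^-,\ell_P]$. By convexity, $q$ is nonincreasing to the left of this interval and nondecreasing to its right. It follows that
$$S_P^\beta=\inf_{b\le\beta}q(b)-\inf_{b\ge\beta}q(b)=\begin{cases}q(\beta)>0,&\beta<\ell_P^-,\\ 0,&\ell_P^-\le\beta\le\ell_P,\\ -q(\beta)<0,&\beta>\ell_P.\end{cases}\tag{4}$$
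All the claims follow. □

To recover BZAO's Theorem 2, apply this to the law of $(x,\mathbb E[c\mid x])$. Their loss is then $\inf_{b\le\beta}q(b)=\max\{S^\beta,0\}$, which vanishes exactly when $\ell^-\le\beta$. If the decision is almost surely unique, then $\ell^-=\ell_P$, which gives their statement.

### A.4 Proof of Proposition 1

**Lemma 1.** *For every predictor:*

1. *$\ell_P\le R_P^h$.*
2. *If $R_P^h<\beta$, then $S_P^\beta\le-h(\beta-R_P^h)$.*
3. *If $S_P^\beta\le-\mu<0$ and $\beta-\ell_P\le\varepsilon$, then $R_P^{\mu/\varepsilon}\le\beta$.*

*Proof.* Pointwise,
$$\max_{w\in W^\star(\hat c)}c^\top w\le r\le\max_{w\in W}c^\top w .$$
This proves the first claim, and shows that $|r|\le1$ under Assumption 1.

By measurable selection, $R^h_P=\max_b\{b-q(b)/h\}$. Thus $q(\beta)\ge h(\beta-R_P^h)$, and (4) gives the second claim.

For the third claim, (4) gives $\ell_P<\beta$ and $q(\beta)\ge\mu$. Since $q$ is convex and $q(\ell_P)=0$, we have $q(b)\ge\mu(b-\ell_P)/\varepsilon$ for $b\ge\beta$. So $b-\varepsilon q(b)/\mu\le\ell_P$ for these $b$. For $b<\beta$, the same expression is at most $\beta$. □

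*Proof of Proposition 1.* Take $h=(\varepsilon/4)^{1/\alpha}/(2\gamma)$. Then $R_P^h(\theta^\star)\le\beta^\star+\varepsilon/2$, and Lemma 1(2) gives $\mu_P(\varepsilon)\ge h\varepsilon/2$. This is the stated bound.

For a polytope, $r$ is the maximum over vertices of the true cost minus $1/h$ times the predicted suboptimality. If $\Delta_{\theta^\star}>2h$, each nonoptimal vertex contributes less than $-1$, so $r$ equals the pointwise target loss. The same equality holds if $\Delta_{\theta^\star}=0$. Otherwise the two differ by at most $2$, and (2) gives the hypothesis. □

### A.5 Proof of Theorem 2

**Lemma 2.** *Under Assumption 1, for $h\in(0,1]$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathbb B}|R^h_{P_n}(\theta)-R^h_P(\theta)|\le C\sqrt{(m\log(2/h)+\log(2/\delta))/n}.$$

*Proof.* The integrand $r_\theta$ lies in $[-1,1]$ and is $2L(x)/h$-Lipschitz in $\theta$. As $\theta'$ ranges over a $\rho$-net of $\mathbb B$, the brackets $r_{\theta'}\pm\min\{2,2L(x)\rho/h\}$ cover the class. Their squared $L^2(P)$ size is at most $16\rho/h$. Hence the bracketing number satisfies $N_{[\,]}(u)\le(48/(hu^2))^m$ for $u\le1$.

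For a class with envelope $1$, the expected supremum is at most $Cn^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du$ (van der Vaart, 1998, Corollary 19.35). This is $O(\sqrt{m\log(2/h)/n})$. The bounded differences inequality completes the proof. □

*Proof of Theorem 2.* The implication is trivial for $\beta>1$. Otherwise $\beta-\ell_{P_n}(\theta)\le2$, so Lemma 1(3) applied to $P_n$ gives $R_{P_n}^{\eta/2}(\theta)\le\beta$. Now apply Lemma 2 and Lemma 1(1).

For the second statement, let $\theta^\star$ attain the minimum in Definition 2, and let $h=2\eta/\varepsilon$. Lemma 1(3) gives $R_P^h(\theta^\star)\le\beta^\star+\varepsilon$. By Hoeffding's inequality, $R^h_{P_n}(\theta^\star)\le\beta^\star+3\varepsilon/2$ except with probability $e^{-n\varepsilon^2/8}$. Lemma 1(2) then gives $S_{P_n}^{\beta^\star+2\varepsilon}(\theta^\star)\le-h\varepsilon/2=-\eta$. □

### A.6 Key lemma to prove Theorem 3

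The set $\Lambda_\eta$ contains an approximate subgradient, relative to $\mathbb B$, of every 1-Lipschitz convex function at every point of the sphere.

**Lemma 3.** *Let $m\ge2$ and $\eta\in(0,1]$. Then $|\Lambda_\eta|\le(C/\eta)^\nu$. For every convex 1-Lipschitz $f:\mathbb R^m\to\mathbb R$ and every $u\in\mathbb S$, some $\lambda\in\Lambda_\eta$ satisfies*
$$f(\theta)\ge f(u)+\lambda^\top(\theta-u)-\eta\quad\text{for all }\theta\in\mathbb B.\tag{5}$$
*Consequently, with $b_\lambda=\min_{\theta\in\mathbb B}\{f(\theta)-\lambda^\top\theta\}$, the function $f^\eta(u)=\max_{\lambda\in\Lambda_\eta}\{\lambda^\top u+b_\lambda\}$ satisfies $f-\eta\le f^\eta\le f$ on $\mathbb S$.*

*Proof.* The lattice cubes centered at the points of $\Lambda_\eta$ each have volume $(\eta/m)^{m/2}$. They lie in the shell of radii $2\pm\sqrt\eta$, whose volume is at most $2\sqrt\eta\,m3^{m-1}(2\pi e/m)^{m/2}$. This bounds $|\Lambda_\eta|$.

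Take $g\in\partial f(u)$. Since $\|g+u\|\le2$, there is $t\ge1$ with $\|g+tu\|=2$. Rounding to the lattice gives $\lambda=g+tu+e\in\Lambda_\eta$ with $\|e\|\le\sqrt\eta/2$. For $\theta\in\mathbb B$ we have $u^\top(\theta-u)\le-\frac12\|\theta-u\|^2$. Therefore
$$(\lambda-g)^\top(\theta-u)\le-\tfrac12\|\theta-u\|^2+\|e\|\,\|\theta-u\|\le\tfrac12\|e\|^2\le\eta .$$
Together with the subgradient inequality, this proves (5). Finally, $f^\eta\le f$ by definition, and (5) gives $\lambda^\top u+b_\lambda\ge f(u)-\eta$. □

The set $\Lambda_\eta$ can be listed in $(C/\eta)^\nu\mathrm{poly}(m)$ operations, by enumerating the first $m-1$ coordinates and solving for the last.

We also use the ellipsoid method (Bubeck, 2015, Theorem 2.4). For a convex function bounded by $5$ in absolute value on $\mathbb B$, it deterministically finds a $\tau$-minimizer with $O(m^2\log(2/\tau))$ evaluations of the function and a subgradient. Its output is one of the evaluated points.

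### A.7 Proof of Theorem 3

*Proof.* Let $\theta^\star$ attain the minimum in Definition 2. In the linear case, positive homogeneity of $S_P^\beta$ lets us take $\theta^\star\in\mathbb S$. Since $\ell_P(\theta^\star)\ge\beta^\star$, Lemma 1(3) gives
$$R_P^h(\theta^\star)\le\beta^\star+\varepsilon.\tag{6}$$

**Part (a).** Both $A_n$ and $G_n$ are convex and 1-Lipschitz. Let $\lambda$ satisfy (5) for $G_n$ at $\theta^\star$. Then
$$\begin{aligned}A_n(\theta_\lambda)-G_n(\theta_\lambda)&\le A_n(\theta_\lambda)-\lambda^\top\theta_\lambda+\lambda^\top\theta^\star-G_n(\theta^\star)+\eta\\&\le A_n(\theta^\star)-G_n(\theta^\star)+2\eta .\end{aligned}\tag{7}$$
Dividing by $h$ gives $R^h_{P_n}(\hat\theta)\le R^h_{P_n}(\theta^\star)+\varepsilon/2$. For the stated $n$, Lemma 2 bounds the uniform deviation by $\varepsilon/4$. Hence
$$\ell_P(\hat\theta)\le R_P^h(\hat\theta)\le R_P^h(\theta^\star)+\varepsilon\le\beta^\star+2\varepsilon .$$
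A value and a subgradient of $A_n$ cost $n$ solver calls. Lemma 3 and the ellipsoid bound give the operation counts.

**Part (b).** We build accurate models for a few samples and coarse models for many. Let $J=\lceil\log_2(8/\varepsilon)\rceil$. Let $\mathcal T\subset\mathbb S$ be a $\mu/8$-net of $\mathbb S$ with $|\mathcal T|\le(24/\mu)^m$. Since $R_P^h$ is $2/h$-Lipschitz, (6) gives $\min_{\mathcal T}R_P^h\le\beta^\star+5\varepsilon/4$.

For one sample, each of the two maxima in (1) is convex and 1-Lipschitz in $\theta$. Replace them by their models $f^\eta$ with $\eta=h2^{-j}$, and call the result $r^{(j)}$. Set $r^{(0)}=0$. Both model errors lie in $[-\eta,0]$, so on $\mathbb S$,
$$|r^{(j)}-r|\le2^{-j},\qquad |r^{(j)}-r^{(j-1)}|\le3\cdot2^{-j}.$$
For $j=1,\dots,J$, estimate $\mathbb E[r^{(j)}-r^{(j-1)}]$ from
$$n_j=\big\lceil1152\cdot4^{-j}J^2\varepsilon^{-2}\log(2J|\mathcal T|/\delta)\big\rceil$$
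fresh samples. By Hoeffding's inequality, with probability at least $1-\delta$ all these estimates are $\varepsilon/(8J)$-accurate on $\mathcal T$.

Compute every intercept $b_\lambda$ to one-sided accuracy $\mu/(16J)$. This changes each estimate by at most $\varepsilon/(8J)$. The sum of the estimates is then within $\varepsilon/8+\varepsilon/8+2^{-J}\le3\varepsilon/8$ of $R_P^h$ on $\mathcal T$. Its minimizer over $\mathcal T$ satisfies $R_P^h\le\beta^\star+2\varepsilon$, which gives (3).

One sample at level $j$ costs at most $(C2^j/h)^\nu\log(16J/\mu)$ calls. Since $2^J\le16/\varepsilon$, the ceiling in $n_j$ costs only a constant factor, and
$$\sum_{j=1}^J4^{-j}\varepsilon^{-2}(2^j/h)^\nu\le16^\nu J\big(\varepsilon^{-2}h^{-\nu}+\mu^{-\nu}\big).$$
Collecting the logarithmic factors proves the bound.

**Part (c).** Let $D=1+B_L$. Add $D\|\theta\|^2$ to both $A_n$ and $G_n$, and call the results $\tilde A_n,\tilde G_n$. These functions are convex on $\mathbb B$ and have the same difference as before. Fix the maximizers in $G_n(\theta^\star)$ and apply Taylor's inequality. This gives a vector $g$ with $\|g\|\le3D$ such that
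$$\tilde G_n(\theta)\ge\tilde G_n(\theta^\star)+g^\top(\theta-\theta^\star)+\tfrac D2\|\theta-\theta^\star\|^2\quad\text{on }\mathbb B.$$
Every $\lambda$ within $\sqrt{D\eta}$ of $g$ therefore satisfies (5) for $\tilde G_n$ at $\theta^\star$. Use as tilts a $\sqrt{D\eta}$-net of $3D\,\mathbb B$ with at most $(CD/\eta)^{m/2}$ points. The argument from (7) onwards is unchanged. □

### A.8 Proof of Theorem 4(a) and (b)

**The instances.** Fix $s\in(0,1/10]$, $a\in(0,1]$ and an integer $Q$. Let $u_1,\dots,u_M$ be a maximal $s$-separated subset of $\mathbb S$. It is an $s$-net, and volume comparison gives $s^{-(m-1)}\le M\le(3/s)^m$.

For a sign matrix $\sigma\in\{\pm1\}^{M\times Q}$, let $W\subset\mathbb R^Q\otimes\mathbb R^{m+1}$ be the convex hull of the points
$$w_{ji}=\tfrac12\,e_i\otimes(u_j,\sigma_{ji}).$$
These points lie on a sphere, so all of them are vertices.

The context is $x=(i,Z)$, with $i$ uniform on $\{1,\dots,Q\}$. The matrix $Z$ is standard Gaussian of size $m\times m$, conditioned on $\|Z\|_{\rm op}\le4\sqrt m$. This event has probability at least $1/2$. Let $y\in\{\pm1\}$ be a label, with $(i,y)$ independent of $Z$. With $\rho=s/(16\sqrt m)$, set
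$$\xi=(I+\rho Z)\theta,\qquad\Phi(x)\theta=-\tfrac12\,e_i\otimes(\xi,0),\qquad c=a\,y\,e_i\otimes(0,1).$$
Assumption 1 holds, and $\|\rho Z\|_{\rm op}\le s/4$.

For $\theta\ne0$, the vector $\xi$ has a density, and $\max_ju_j^\top\xi\ge\|\theta\|/2$. The decision is thus almost surely unique. It is the vertex $w_{ji}$ for which $j$ maximizes $u_j^\top\xi$. The law $p(\theta)$ of this index does not depend on $\sigma$, and
$$\ell_P(\theta)=\frac a2\sum_jp_j(\theta)\,\mathbb E[y\sigma_{ji}].\tag{8}$$
The zero predictor has the largest possible loss, so we may assume that algorithms never return it.

At $\theta=u_j$, for every $l\ne j$,
$$(u_j-u_l)^\top\xi\ge\tfrac12\|u_j-u_l\|^2-\tfrac s4\|u_j-u_l\|\ge s^2/4 .$$
Hence $p_j(u_j)=1$, and every other vertex has predicted suboptimality at least $s^2/16$. By (8), some $u_j$ is optimal. True costs differ by at most $a$, so $R_P^h(u_j)=\ell_P(u_j)$ for $h=s^2/(16a)$. Lemma 1(2) gives, for every $\sigma$,
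$$\mu_P(\varepsilon)\ge\varepsilon s^2/(16a).$$
For Theorem 4 we choose $s^2=16a\mu/\varepsilon\le1/100$, so that $\mu_P(\varepsilon)\ge\mu$.

*Proof of (a).* Take $a=1$ and $Q=\lfloor\log_2M\rfloor$, and let the rows of $\sigma$ include all of $\{\pm1\}^Q$. For an unknown $v\in\{\pm1\}^Q$, let $\mathbb E[y\mid i]=-\kappa v_i$, where $\kappa=32\varepsilon\le1/2$.

Given the output $\hat\theta$, estimate $v$ by the row $\sigma_j$ with $j\sim p(\hat\theta)$. By (8), the excess loss is $\kappa$ times the expected fraction of wrong signs. For a successful algorithm, this fraction has expectation at most $1/16+1/3<2/5$ for every $v$.

If two sign vectors differ in one coordinate, their $n$-sample laws have Kullback–Leibler divergence at most $3n\kappa^2/Q$. By Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Theorem 2.12), the worst expected fraction is at least $\frac12(1-\sqrt{3n\kappa^2/(2Q)})$. Thus $n\ge2Q/(75\kappa^2)$. The claim follows from $Q\ge\frac\nu2\log_2(\varepsilon/(16\mu))$. □

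**Lemma 4.** *Let $y\equiv1$, $0<\kappa\le1/2$ and $Q=\lceil128\kappa^{-2}\log(200M)\rceil$. Suppose that an algorithm makes at most $T$ solver calls and, for every $\sigma$, has excess loss below $3a\kappa/16$ with probability at least $2/3$. Then $T\ge M/(4\kappa^2)$.*

*Proof.* We first specify an exact solver that reads few entries of $\sigma$. Given a query, assign to each pair $(j,i)$ its *optimistic value*, the smaller of the two objective values that $w_{ji}$ can have. Scan the pairs in increasing order of optimistic value, breaking ties by a fixed order, and read their signs. Stop at the first pair that attains its optimistic value, or at the end of the list. Return the best vertex scanned. No unscanned vertex can be better.

Let $\mathbb P_0$ make all signs independent and fair. Each newly read sign stops the scan with probability at least $1/2$. If $N_j$ counts the distinct entries read in row $j$, it follows that $\sum_j\mathbb E_0N_j\le2T$.

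Let $\mathbb P_j$ differ from $\mathbb P_0$ only in that the signs of row $j$ have mean $-\kappa$. By Hoeffding's inequality, with $\mathbb P_j$-probability at least $0.99$ every row average is within $\kappa/8$ of its mean. On that event, every other row average exceeds that of row $j$ by at least $3\kappa/4$. By (8), excess loss below $3a\kappa/16$ then implies the event $E_j=\{p_j(\hat\theta)>1/2\}$. Hence $\mathbb P_j(E_j)\ge0.65$. The events $E_j$ are disjoint.

The output is determined by the entries read and the algorithm's own randomness. By the chain rule, the divergence between the laws of this transcript is
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-\kappa^2)\,\mathbb E_0N_j\le\kappa^2\mathbb E_0N_j .$$
Pinsker's and Jensen's inequalities give
$$0.65\le\frac1M\sum_j\mathbb P_j(E_j)\le\frac1M+\kappa\sqrt{T/M}.$$
Since $M\ge10$, the claim follows. □

*Proof of (b).* Apply Lemma 4 with $\kappa=16\varepsilon/a$, so that $3a\kappa/16=3\varepsilon>2\varepsilon$. The choice $a=32\varepsilon$ gives $T\ge(512\mu)^{-\nu}$. The choice $a=1$ gives $T\ge(\varepsilon/(16\mu))^\nu/(1024\varepsilon^2)$. The larger of these bounds is at least their average. In both cases $d=Q(m+1)$ has the stated size. □

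### A.9 Proof of Theorem 4(c)

*Proof.* Take a CNF formula with $K$ clauses. After padding, it has $N=p(m-1)$ variables, which we divide into $m-1$ blocks of size $p$.

**Step 1: one block.** Let $N_i=2^i-1$ and $t_0=0$. For $i=1,\dots,p$, impose
$$0\le b_i\le1,\qquad t_{i-1}+b_i\le t_i\le N_i-t_{i-1}-(1-b_i),$$
and put $v_i=\sum_{l\le i}N_l(t_l-t_{l-1})$. Then $0\le t_i\le N_i$ and $0\le v_p\le N_pt_p$. Each $b\in\{0,1\}^p$ has a feasible *canonical point*, given by $t_i=t_{i-1}$ if $b_i=0$ and $t_i=N_i-t_{i-1}$ if $b_i=1$.

For $r\in\mathbb R$, define
$$r_p=r,\qquad r_{i-1}=\min\{r_i,N_i-r_i\},\qquad b_i(r)=\mathbb 1\{r_i>N_i/2\}.$$
Let $F_i=v_i-2r_it_i+r_i^2$. Expanding gives
$$F_i-F_{i-1}=\begin{cases}(N_i-2r_i)(t_i-t_{i-1}),&b_i(r)=0,\\(2r_i-N_i)(N_i-t_i-t_{i-1}),&b_i(r)=1.\end{cases}$$
The constraints therefore imply
$$v_p-2rt_p+r^2\ge r_0^2+\sum_{i=1}^p|N_i-2r_i|\,|b_i-b_i(r)|,\tag{9}$$
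and the left side equals $r_0^2$ at the canonical point of $b(r)$. We draw two conclusions.

(i) Every linear function $\lambda_1t_p+\lambda_2v_p$ is minimized at a canonical point, which can be found in $O(p)$ arithmetic operations. If $\lambda_2>0$, use (9) with $r=-\lambda_1/(2\lambda_2)$. Otherwise the function is at least $(\lambda_1+\lambda_2N_p)t_p$, so it is minimized at one of the canonical points with $(t_p,v_p)=(0,0)$ or $(N_p,N_p^2)$.

(ii) Let $r$ be the value of $t_p$ at the canonical point of $b^\star$. Then $b(r)=b^\star$, and every $N_i-2r_i$ is an odd integer. By (9), the function $v_p-2rt_p$ exceeds its minimum by at least $\|b-b^\star\|_1$.

**Step 2: the formula.** Take $m-1$ copies of this system, and identify their $b$-variables with the variables of the formula. For each clause $k$, add a variable $z_k\ge0$ with $z_k\le1-(\text{value of the literal})$ for each of its literals. Add $z\in[0,1]$ with $z\le\sum_kz_k$. If a Boolean $b$ falsifies the formula, then $z=1$ is feasible with it. If $b^\star$ satisfies the formula, every feasible point has $z\le K\|b-b^\star\|_1$.

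Let $W$ consist of the vectors $(z/2,w',w'')$, where
$$w'=\frac1{2m}\Big(\frac{t_p^{(1)}}{2^p},\dots,\frac{t_p^{(m-1)}}{2^p},\frac{\sum_lv_p^{(l)}}{m4^p}\Big),$$
and $w''$ lists all the variables, rescaled by a rational factor so that $\|w''\|\le1/2$. This polytope lies in the unit ball and has a description of polynomial size. Use a single context, with $\Phi\theta=(0,\theta,0)$ and $c=(1,0,0)$.

**Step 3: the reduction.** Suppose that $b^\star$ satisfies the formula, and let $r^{(l)}$ be the numbers given by (ii) for its blocks. The parameter
$$\theta^\star=\Big(-\frac{r^{(1)}}{m2^p},\dots,-\frac{r^{(m-1)}}{m2^p},\frac12\Big)\in\mathbb B$$
has predicted cost $\sum_l(v_p^{(l)}-2r^{(l)}t_p^{(l)})/(4m^24^p)$. By (ii), every feasible point has predicted suboptimality at least $z/(4m^2K4^p)$. Hence $\beta^\star=0$ and
$$\mu_P(1/8)\ge\mu:=1/(16m^2K4^p).$$

Run the assumed algorithm with this $\mu$, stopping it at its time bound. Use (i) to find a canonical minimizer of the predicted cost for its output, and test the corresponding assignment. If the assignment is falsifying, the output has loss $1/2>2\varepsilon$. So for a satisfiable formula we find a satisfying assignment with probability at least $2/3$.

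For fixed $m$, we have $\mu^{-\nu}=2^N\mathrm{poly}(K)$. Up to a factor polynomial in $p$, decoding takes time nearly linear in the length of the output. This gives the stated running time. □

### A.10 Proof of Theorem 5

*Proof of (a).* We may assume that $W$ is not a single point. Uniqueness and (2) then give $\mathbb P(\Delta_\theta\le t)\le\varepsilon/16$ for all $\theta\in\mathbb S$. Let $\mathcal T\subset\mathbb S$ be a $t/2$-net of size at most $(6/t)^m$. A unique decision with gap above $t$ is unchanged when $\theta$ moves by at most $t/2$. Thus $\min_{\mathcal T}\ell_P\le\beta^\star+\varepsilon/8$.

Draw $n=\lceil C\varepsilon^{-2}\log(2|\mathcal T|/\delta)\rceil$ samples. With probability at least $1-\delta$, the following holds for every $\theta\in\mathcal T$: all sample decisions are unique, $|\ell_{P_n}-\ell_P|\le\varepsilon/8$, and at most a fraction $\varepsilon/8$ of the samples have $\Delta_\theta\le t$.

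For each sample, let $f(\theta)=\max_{w\in W}(-\Phi(x)\theta)^\top w$ and $\eta=t/2$. For every $\lambda\in\Lambda_\eta$, minimize $f(\theta)-\lambda^\top\theta$ over $\mathbb B$ to accuracy $\eta$ by the ellipsoid method. Store all vertices returned by the solver, and let $\tilde f\le f$ be the maximum over the stored vertices.

Every value and subgradient seen in these runs is also valid for $\tilde f$. The same runs are therefore $\eta$-accurate for $\tilde f$, which gives $\min_{\mathbb B}\{\tilde f(\theta)-\lambda^\top\theta\}\ge b_\lambda-\eta$. By Lemma 3,
$$\tilde f\ge f^\eta-\eta\ge f-t\quad\text{on }\mathbb S .$$
So the best stored vertex is the true decision whenever that decision is unique and $\Delta_\theta>t$.

The empirical loss computed from stored vertices is thus within $3\varepsilon/8$ of $\ell_P$ on $\mathcal T$. Its minimizer has excess loss at most $\varepsilon/8+3\varepsilon/4\le\varepsilon$. The number of calls is $O(n|\Lambda_\eta|m^2\log(2/\eta))$, which gives the stated bound. □

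For (b), we first check that the instances of Appendix A.8 have margins.

**Lemma 5.** *On those instances, $\mathbb P(\Delta_\theta\le\tau)\le C_1m\tau/s^2$ for all $\theta\in\mathbb S$ and $\tau>0$, where $C_1$ is an absolute constant.*

*Proof.* We may assume $\tau<1/8$. Vertices outside the block of the context have predicted suboptimality at least $1/8$. So $\Delta_\theta\le\tau$ implies that the two largest values of $u_j^\top\xi$ differ by at most $\tau'=4\tau$. Call this event $E$. At the cost of a factor $2$, we remove the conditioning on $Z$. Then $\xi=\theta+\rho g$ with $g$ standard Gaussian.

Let $H(\xi)=\max_ju_j^\top\xi$, let $g'$ be an independent copy of $g$, and let $r=2\sqrt{2\pi}\,\tau'/s$. By Jensen's inequality, $\mathbb E_{g'}H(\xi+rg')\ge H(\xi)$ for every $\xi$. On $E$, with $j,l$ the two leading indices,
$$\mathbb E_{g'}H(\xi+rg')-H(\xi)\ge\mathbb E_{g'}\big(r(u_l-u_j)^\top g'-\tau'\big)_+\ge\frac{rs}{\sqrt{2\pi}}-\tau'=\tau'.$$
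Writing $\varphi(b)=\mathbb EH(\theta+bg)$, we obtain
$$\tau'\,\mathbb P(E)\le\varphi\big(\sqrt{\rho^2+r^2}\big)-\varphi(\rho).\tag{10}$$

The function $\varphi$ is convex. Since $H(\theta)\ge1-s^2/2$ and $H\le\|\cdot\|$, it satisfies
$$1-128m\rho^2=1-s^2/2\le\varphi(b)\le1+mb^2/2 .$$
If $r\ge\rho$, the right side of (10) is therefore at most $129mr^2$. If $r<\rho$, convexity bounds it by $\frac{r^2}{2\rho^2}(\varphi(2\rho)-\varphi(\rho))\le65mr^2$. Substituting $r^2=8\pi\tau'^2/s^2$ finishes the proof. □

*Proof of (b).* Let $\omega=32\varepsilon$. Take the instances of Lemma 4 with $a=1$, $\kappa=1/2$ and $s^2=\omega^{1/\alpha}/100$, and give their contexts total probability $\omega$. Add one further block with probability $1-\omega$. It is built in the same way with separation $1/10$, all signs equal to $+1$, and cost vector zero.

Decisions remain almost surely unique for $\theta\ne0$. Lemma 5 applies to each block, and $\min\{1,v\}\le v^\alpha$ for $v\ge0$. Hence, for every unit $\theta$,
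$$\mathbb P(\Delta_\theta\le\tau)\le\omega\,(C_1m\tau/s^2)^\alpha+(100C_1m\tau)^\alpha=2(100C_1m\tau)^\alpha .$$
Thus (2) holds with $\gamma=100C_12^{1/\alpha}m$.

Excess losses are multiplied by $\omega$, and the new block contains no unknown signs. The proof of Lemma 4 therefore applies with threshold $3\omega\kappa/16=3\varepsilon>2\varepsilon$. It gives
$$T\ge M\ge s^{-(m-1)}=10^{m-1}(32\varepsilon)^{-\nu/\alpha}.$$
Finally, $d=(Q+1)(m+1)$ with $Q=O(m\log(3/s))$, which gives the stated dimension. □
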